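# The simulation cost of a confidence distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing uses a simulator to produce a distribution estimator with correct frequentist coverage. We determine how many simulations this requires, over all algorithms, including those with data-dependent and adaptive proposals. Suppose the model has smoothness $\beta$ in a $p$-dimensional parameter. For $p=1$, a confidence distribution with coverage error $\delta$ costs order $\delta^{-2/\beta}$ simulations, the square of what suffices for a confidence set of arbitrary shape. A data-driven accept-reject algorithm attains this cost at every sample size, without a pivot or a normal approximation. For a vector parameter, nested convex regions cost order $\delta^{-\kappa/\beta}$, where $\kappa=\min\{(3p+1)/2,\ p+3\}$, and ellipsoids cost order $\delta^{-2p/\beta}$. The upper and lower bounds agree up to constants, except for logarithmic factors for ellipsoids and for convex regions in dimension five. The lower bounds come from a metric entropy inequality in which simpler families of regions are more expensive to compute.

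## 1. Introduction

### 1.1 Computing a confidence distribution from a simulator

A confidence distribution (CD) is a data-dependent distribution on the parameter space that yields confidence sets of every level [21]. Thornton, Li and Xie [18] proposed making a CD the target of likelihood-free inference. Their method, approximate confidence distribution computing (ACDC), draws parameters from a data-dependent proposal $r_n$ and keeps those whose simulated summaries fall near the observed one. They justify it under a pivot assumption or in large samples, and they point out that faster computation competes with guaranteed coverage. This paper determines the optimal form of that trade-off.

Let $x_{\rm obs}$ come from a model $\{P_\theta:\theta\in\mathcal P\subset\mathbb R^p\}$ that can be simulated but not evaluated. Fix a statistic $T(\theta,x)$ with a continuous distribution under $P_\theta$, and put

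$$H(\theta;x)=P_\theta\{T(\theta,X')\le T(\theta,x)\},\qquad X'\sim P_\theta .$$

The variable $H(\theta;X)$ is uniform under $P_\theta$, so $\{\theta:H(\theta;x_{\rm obs})\le\gamma\}$ is an exact level $\gamma$ confidence region. We call $H$ the *exact curve*. If $p=1$ and $T=-S_n$ for a stochastically increasing summary $S_n$, it is the usual CD.

A simulation at $\theta$ provides a coin with success probability $H(\theta;x_{\rm obs})$. A few such coins give an exact Monte Carlo test of that one value [6]. A CD requires two more things. Finitely many simulations must serve a continuum of parameter values, and the answers must fit together into a distribution function or, for vector $\theta$, into nested regions of a usable shape.

The main result is that the second requirement governs the cost. Coverage error $\delta$ takes order $\delta^{-\kappa/\beta}$ simulations, where $\kappa$ is as follows.

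| Required output | $\kappa$ | Bounds agree up to |
|---|---|---|
| Confidence distribution, $p=1$ | $2$ | constants |
| Nested convex regions, $p=2,3,4$ | $(3p+1)/2$ | constants |
| Nested convex regions, $p=5$ | $8$ | $\log^2(1/\delta)$ |
| Nested convex regions, $p\ge6$ | $p+3$ | constants |
| Nested ellipsoids | $2p$ | $\log(1/\delta)$ |

The precise statement is Theorem 4. For comparison, $\kappa=p$ suffices if regions may have any shape.

The scalar exponent has a simple explanation. To reach error $\delta$, an algorithm must respond to features of the model of width $h=\delta^{1/\beta}$. It need not estimate them, because coverage averages over the simulations. An unrestricted set can respond separately in each cell of width $h$, using a bounded number of simulations per cell. An interval responds only through its endpoints, and a typical cell contains an endpoint with probability of order $h$. The response must therefore be magnified by $1/h$, which takes $h^{-2}$ simulations.

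### 1.2 Related work on simulation-based calibration

The large sample theory of [18] builds on Li and Fearnhead [12] and describes the distribution from which ACDC samples. Dalmasso et al. [3] and Cabezas et al. [2] instead learn critical values from a table of simulations and invert the resulting tests.

The closest finite-budget result we know is by Tang and Allen [17]. They pool simulations within a radius $h$ and, for $\beta\le1$, bound the coverage error by a multiple of $h^\beta$ plus the reciprocal of the expected pool size. Zhao [23] studies the cost of critical values that are valid with high probability in the presence of nuisance parameters. These methods calibrate one test at a time and do not constrain the shape of the inverted set.

Garthwaite and Buckland [7] search for interval endpoints by stochastic approximation. Glazer and Stark [8] and Xie and Wang [22] reuse the same random numbers across parameter values, which needs more access to the model than the independent simulations used in ACDC. That coverage can be far more accurate than a single Monte Carlo run is familiar from Hall's work on the bootstrap [9]. We know of no earlier lower bound on the simulation cost of a shape requirement.

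The proofs adapt several known tools. The lower bound uses an Assouad hypercube [19], in the spirit of bias-variance inequalities [4], together with chaining for martingales [14]. The algorithms use Bernoulli factories [10, 11, 13], the removable caps found in entropy lower bounds for convex sets [1, 5], and the second dyadic decomposition of harmonic analysis [16, Chapter IX].

### 1.3 Notation and outline of topics

An *algorithm* sees $x_{\rm obs}$ and chooses $\theta_1,\theta_2,\ldots$ in sequence, possibly at random and in light of everything seen so far. After each choice it receives a fresh draw from $P_{\theta_i}$. It has *budget* $N$ if the expected number of draws is at most $N$ for every observed data set and every model under consideration. This covers ACDC with any proposal, tolerance and regression adjustment.

As in [18], ${\rm pr}^*$ is probability over the run given the data. We write ${\rm pr}_\theta$ and $E_\theta$ when the data are also random with law $P_\theta$. The *coverage error* of an output $\hat H$ is

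$$\sup_{\theta,\gamma}\,|{\rm pr}_\theta\{\hat H(\theta)\le\gamma\}-\gamma|.$$

Vector regions are reported within $\mathcal P_0=[0,1]^p$, and the supremum is then over $\theta\in\mathcal P_0$. We assume $\mathcal P\supset\mathcal P_1=[-1,2]^p$.

With $k=\lceil\beta\rceil-1$, the norm $\|g\|_\beta$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Volume is written $|A|$. Positive constants $c,C$ may change from line to line and never depend on $h$, $\delta$ or $N$.

Section 2 gives the lower bounds and Section 3 the algorithms. Section 4 combines them and gives examples, and Section 5 is a discussion. All proofs are in the appendices.

## 2. Establishing lower bounds

### 2.1 General conditions

The lower bounds are local. They hold near any reasonable model, even if the algorithm is told that model.

**Condition 1.** The base model has densities $f(x\mid\theta)$ with respect to a measure $\mu$, and $\int\Lambda\,d\mu<\infty$. Here $\Lambda(x)$ is the supremum of $f(x\mid\cdot)$ on $\mathcal P_0$ plus its Lipschitz constant there. A function $w(\theta,x)\in[-1,1]$ with $E_\theta w(\theta,X)=0$ is given.

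Fix $\beta>0$ and $0<\rho\le1/2$. The *neighborhood* of the base model consists of the models

$$dP^g_\theta=\{1+g(\theta)w(\theta,x)\}\,dP_\theta,$$

where $g$ is smooth, supported in $\mathcal P_0$, and satisfies $\|g\|_\beta\le\rho$.

Reporting the whole space with probability $\gamma$, and otherwise the empty set, gives exact coverage at no cost. Part (ii) of the next condition excludes such procedures.

**Condition 2.** The algorithm has budget $N$ and returns a region $\Gamma\subset\mathcal P_0$. For fixed $\gamma\in(0,1)$ and $\lambda>0$, and every model in the neighborhood,

(i) $\int_{\mathcal P_0}|{\rm pr}^g_\theta(\theta\in\Gamma)-\gamma|\,d\theta\le\delta$;

(ii) $\int_{\mathcal P_0}E^g_\theta\{1(\theta\in\Gamma)\,w(\theta,X)\}\,d\theta\ge\lambda$.

Our main choice is $w=1-2H$. Part (ii) then asks only that the region tend to include values with small $H$. For this choice the exact curve of $P^g$ is

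$$H^g=\int_0^H\{1+g(1-2u)\}\,du=H+gH(1-H).\tag{1}$$

Let $\mathcal K$ be a family of closed convex subsets of $\mathcal P_0$. Let $\mathcal E(u)$ be one plus the logarithm of its covering number at Hausdorff distance $u$, with the empty set counted separately. Put $J(h)=h$ if $p=1$, and otherwise

$$J(h)=\inf_{0<u_0\le h}\Big\{u_0h^{(p-1)/2}+h^{p-1}\int_{u_0/4}^{h}\mathcal E(u)^{1/2}\,du\Big\}.$$

**Theorem 1.** *Assume Conditions 1 and 2, and suppose that $\Gamma\in\mathcal K$ always. There is $c_0>0$, depending only on $p,\beta,\rho,\lambda$ and $\int\Lambda\,d\mu$, such that whenever $1/h$ is a positive integer,*

$$\delta<c_0h^\beta\quad\Longrightarrow\quad N\ge c_0J(h)^{-2}.$$

In estimation, small entropy makes a problem easier. Here it raises the lower bound, because a small family leaves the output few ways to respond to the simulations.

### 2.2 Intervals, convex regions and ellipsoids

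By an *ellipsoid* we mean a set $\{\theta\in\mathcal P_0:q(\theta)\le0\}$, where $q$ is a convex polynomial of degree at most two.

**Corollary 1.** *Under Conditions 1 and 2, for all small $\delta>0$:*

*(a) if $p=1$ and $\Gamma$ is an interval, then $N\ge c\,\delta^{-2/\beta}$;*

*(b) if $p\ge2$ and $\Gamma$ is convex, then $N\ge c\,\delta^{-\kappa/\beta}$ with $\kappa=\min\{(3p+1)/2,\ p+3\}$, where the bound is divided by $\log^2(1/\delta)$ if $p=5$;*

*(c) if $\Gamma$ is an ellipsoid, then $N\ge c\,\delta^{-2p/\beta}/\log(1/\delta)$.*

Only one level is involved, and the error is averaged over $\theta$. The same rates therefore bound from below the worst-case average overcoverage of any conservative algorithm that satisfies (ii).

## 3. Attaining the bounds

Both algorithms produce a rank function $R(\theta)\in\{0,\ldots,m\}$ and report

$$\hat H(\theta)=\frac{R(\theta)+U}{m+1},\tag{2}$$

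where $U$ is a single independent uniform variable. Write $G_l(u)={\rm pr}\{{\rm Bin}(m,u)\le l\}$, so that $\int_0^1G_l=(l+1)/(m+1)$. If $R(\theta)$ were ${\rm Bin}\{m,H(\theta;x)\}$ given $x$, then $\hat H(\theta)$ would be exactly uniform under ${\rm pr}_\theta$. We aim to reproduce this at every $\theta$ while keeping the shape.

The magnification described in Section 1.1 must introduce no bias. The next lemma provides it. A *sign* is a random variable with values $\pm1$.

**Lemma 1.** *Suppose independent signs with unknown mean $y$ are available, and let $k>0$ be a known number with $k|y|\le1/16$.*

*(a) A sign with mean exactly $ky$ can be generated from at most $C(1+k^2)$ of them on average, where $C$ is absolute.*

*(b) If also $ky\ge b$ for a known $b>0$, the same holds for a Bernoulli variable with mean $ky$, with $C$ depending on $b$.*

### 3.1 An accept-reject algorithm for a scalar parameter

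Let $r_n$ be a positive density on an open interval $\mathcal P$. It may depend on the data in any way. Let $\vartheta(t)$ be its quantile at probability $e^t/(1+e^t)$.

**Condition 3.** For constants $\beta>1$ and $L\ge1$, the function $\ell(t)={\rm logit}\,H\{\vartheta(t);x\}$ satisfies, for every $x$,

$$|\ell(0)|\le L,\qquad \ell'\ge1/L,\qquad \|\ell'\|_{\beta-1}\le L\quad\text{on }\mathbb R .$$

Thus the proposal must be comparable to the exact CD on the log-odds scale. It may concentrate as fast as the CD does, a regime excluded by Condition 4 of [18].

Fix a smooth kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\beta$. Put $B=\int|K'|$. A *trial at $v$* draws $u$ from the density $|K'|/B$ and simulates once at $\vartheta\{\sinh(v+hu)\}$ and once at $\vartheta(\sinh v)$. If $I$ and $I'$ are the two resulting coins, the trial returns

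$$Y=-{\rm sign}\{K'(u)\}\,(I-I').$$

**Algorithm 1 (accept-reject sampling of a CD).**

1. Draw $t$ uniformly from $[-h^{-1/2},h^{-1/2}]$ and put $v={\rm arsinh}\,t$.
2. Run one trial at $v$. If $Y=0$, return to Step 1.
3. Put $k(v)=B/(16Lh\cosh v)$ and $y(v)=E(Y\mid Y\ne0)$. Apply Lemma 1(b) to the nonzero results of new trials at $v$, and accept with probability $k(v)y(v)$.
4. On acceptance, output $\xi=\vartheta(t)$. Otherwise return to Step 1.

**Theorem 2.** *Assume Condition 3. There are $C$ and $h_0$, depending only on $\beta$, $L$ and $K$, such that for $h\le h_0$ Algorithm 1 has budget $Ch^{-2}$ and*

$$\sup_{x,\theta}|{\rm pr}^*(\xi\le\theta)-H(\theta;x)|\le Ch^\beta .$$

*Given $m$ independent runs, put $R(\theta)=\#\{i:\xi_i\le\theta\}$. Then the $\hat H$ of (2) is nondecreasing and has coverage error at most $Ch^\beta$ for every $m$. Moreover, $E_\theta|\hat H(\theta)-H(\theta;X)|\le2m^{-1/2}+Ch^\beta$.*

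Here $\hat H$ is a distribution function that places total mass $1/(m+1)$ at the two ends of $\mathcal P$. The first bound holds conditionally on the data, so using the data to build $r_n$ causes no further error. The sample size enters only through $L$.

### 3.2 Designing convex regions

Let $\mathcal K$ be the family of closed convex subsets of $\mathcal P_0$, the family of ellipsoids or, for comparison, the family of all Borel subsets. Let $\mathcal H$ consist of the functions $H^\circ:\mathcal P_1\to[0,1]$ with $\|H^\circ\|_\beta\le L$ whose sublevel sets in $\mathcal P_0$ belong to $\mathcal K$.

**Condition 4.** For every $x$, we have $\|H(\cdot\,;x)\|_\beta\le L$ on $\mathcal P_1$, and $H(\cdot\,;x)$ is within $\varepsilon_0$ of a member of $\mathcal H$ in sup norm.

The second requirement is automatic when the exact regions have the required shape.

The algorithm starts from a rough pilot curve of the correct shape. It cancels the pilot's error on average, one frequency band at a time, using a randomly placed body with pieces that can be removed independently.

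Let $\zeta$ have a smooth, real, even Fourier transform that equals $1$ for $\|\omega\|\le1$ and $0$ for $\|\omega\|\ge2$. Put $\zeta_j=2^{jp}\zeta(2^j\cdot)$, $D_0=\zeta_0$, and $D_j=\zeta_j-\zeta_{j-1}$ for $j\ge1$. We use four designs, with $p\ge2$ for those based on caps.

| Design | Family $\mathcal K$ | $\nu_1$ | $\nu_2$ | $\kappa=\nu_1+2\nu_2$ |
|---|---|---|---|---|
| One ball | ellipsoids | $0$ | $p$ | $2p$ |
| Wide caps | convex sets | $(p-1)/2$ | $(p+1)/2$ | $(3p+1)/2$ |
| Narrow caps | convex sets | $p-1$ | $2$ | $p+3$ |
| Many balls | Borel sets | $p$ | $0$ | $p$ |

**Lemma 2.** *For each design and each $j\ge0$, there are a set $B_j$ in the unit ball, disjoint pieces $A_{j1},\ldots,A_{jn_j}\subset B_j$, and real integrable functions $k_{ji}$ such that:*

*(i) removing any collection of pieces from $B_j$, translating, and intersecting with $\mathcal P_0$ gives a member of $\mathcal K$;*

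*(ii) $\sum_i1_{A_{ji}}*k_{ji}*D_j=D_j$;*

*(iii) $n_j\le C2^{j\nu_1}$ and $\|k_{ji}\|_1\le C2^{j\nu_2}$.*

Fix $m\ge1$, $\varepsilon\in(0,1)$ and $h=2^{-j_1}$. For $0\le j\le j_1$, put

$$\pi_j=\frac{\varepsilon\{(1+j)^{-2}+(1+j_1-j)^{-2}\}}{4(m+1)},\qquad b_j=3^{-p}\Big(|B_j|-\tfrac12\sum_i|A_{ji}|\Big).$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $\mathcal P_0$ and supported in the interior of $\mathcal P_1$.

**Algorithm 2 (nested regions of a given shape).** Use a pilot run, specified in Appendix F, to select $\tilde H\in\mathcal H$ close to $H(\cdot\,;x_{\rm obs})$. Write $e_l=\chi\{G_l(H)-G_l(\tilde H)\}$ for its unknown errors. Then take exactly one of the following branches.

1. With probability $1-\varepsilon$, draw independent uniforms $U_1,\ldots,U_m$ and put $R(\theta)=\#\{i:U_i<\tilde H(\theta)\}$.
2. For each pair $(l,j)$ with $0\le l<m$ and $0\le j\le j_1$, do the following with probability $\pi_j$. Draw $z$ uniformly from $\mathcal P_1$. For each $i$, use Lemma 1(a) to generate a sign with mean
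$$\alpha_{lji}(z)=2\cdot3^p(1-\varepsilon)\pi_j^{-1}\,(k_{ji}*D_j*e_l)(z),$$
and remove $A_{ji}$ from $B_j$ if the sign is negative. Translate what remains by $z$. Put $R=l$ on this set and $R=l+1$ elsewhere.
3. For each $0\le l\le m$, put $R\equiv l$ with probability
$$\frac{\varepsilon}{m+1}-\sum_j\pi_j\{b_j1(l<m)+(1-b_j)1(l>0)\}.$$

**Theorem 3.** *Choose a design and let $\beta>\max(1,\nu_2)$. There are $\varepsilon_0>0$ and $C$, depending only on $p,\beta,L,m,\varepsilon$, such that under Condition 4, Algorithm 2 can be run with budget $Ch^{-\kappa}$. All sublevel sets of $\hat H$ belong to $\mathcal K$, and*

$$\Big|{\rm pr}^*\{R(\theta)\le l\}-(1-\varepsilon)G_l\{H(\theta;x)\}-\varepsilon\frac{l+1}{m+1}\Big|\le Ch^\beta\tag{3}$$

*for all $x$, $l$ and $\theta\in\mathcal P_0$. Hence the coverage error is at most $Ch^\beta$, and $E_\theta|\hat H(\theta)-H(\theta;X)|\le2m^{-1/2}+\varepsilon+Ch^\beta$.*

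## 4. The minimax cost and examples

### 4.1 Matching bounds

Fix $\sigma\in(0,1/8)$, a class $\mathcal M$ of models, and a required shape. Let $N^*(\delta)$ be the infimum of the budgets of algorithms whose output has that shape and, throughout $\mathcal M$, has coverage error at most $\delta$ and satisfies

$$\sup_\theta E_\theta|\hat H(\theta)-H(\theta;X)|\le\sigma.$$

Call $\mathcal M$ *rich* if it contains the neighborhood of some model satisfying Condition 1, with $w=1-2H$ and some $\rho>0$.

**Theorem 4.** *Let $\mathcal M$ be rich and let $\delta\to0$. In (b) and (c), take $\varepsilon_0$ sufficiently small in terms of $p,\beta,L,\sigma$.*

*(a) Let $p=1$ and let all models in $\mathcal M$ satisfy Condition 3 with a common proposal. For nondecreasing $\hat H$,*
$$N^*(\delta)\asymp\delta^{-2/\beta}.$$

*(b) Let $p\ge2$ and $\beta>5/2$, and let all models satisfy Condition 4 for convex sets. For $\hat H$ with convex sublevel sets and $p\neq5$,*
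$$N^*(\delta)\asymp\delta^{-\min\{(3p+1)/2,\ p+3\}/\beta}.$$
*For $p=5$, we have $c\,\delta^{-8/\beta}/\log^2(1/\delta)\le N^*(\delta)\le C\delta^{-8/\beta}$.*

*(c) Let $\beta>p$ and let all models satisfy Condition 4 for ellipsoids. For $\hat H$ with ellipsoidal sublevel sets,*
$$c\,\delta^{-2p/\beta}/\log(1/\delta)\le N^*(\delta)\le C\delta^{-2p/\beta}.$$

### 4.2 Scalar examples

Suppose $S_n-\theta$ is standard logistic, $T=-S_n$, and $r_n$ is the standard logistic density centered at $s_{\rm obs}$. Condition 1 holds and $\ell(t)=t$. By (1), passing to $P^g$ adds

$$\log\{1+g(1-H)\}-\log(1-gH)$$

to $\ell$, and this term has Hölder norm at most $C\rho$. For $L>1$, the class of all models satisfying Condition 3 is therefore rich.

More generally, suppose $H(\theta;x)=\Phi\{a_n(\theta-s_{\rm obs})\}$, where $\Phi$ is the standard normal or Cauchy distribution function. Take $r_n$ from the same family, with scale of order $a_n^{-1}$ and center within $O(a_n^{-1})$ of $s_{\rm obs}$. The function $\varphi={\rm logit}\,\Phi$ satisfies

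$$\varphi'(z)\asymp(1+|z|)^d,\qquad |\varphi^{(j)}(z)|\le C_j(1+|z|)^{d+1-j}\quad(j\ge1),$$

with $d=1$ in the normal case and $d=-1$ in the Cauchy case. The chain rule gives Condition 3 for every $\beta>1$, with $L$ independent of $n$. This includes the Cauchy sample mean considered in [18], for which no central limit theorem holds.

### 4.3 Vector examples

Let $X_1,X_2$ be independent $N_p(\theta,I)$, and let $T=\|X_1-\theta\|^2+\|X_2-\theta\|^2$. Then

$$1-H=e^{-T/2}\sum_{k<p}(T/2)^k/k!.$$

Each $\theta$-derivative of $H$ is bounded uniformly in the data, the exact regions are balls, and Condition 1 holds. By (1), the classes defined by Condition 4 are rich once $L$ is large enough.

The rates in (b) persist if every model is required to have exactly convex regions. To see this, let $T=X$ have density $1+q(\theta)(1-2x)$ on $[0,1]$, with $q(\theta)=\|\theta\|^2/(8p)$ on $\mathcal P_1$. Then (1) becomes

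$$H^g=x+x(1-x)\big[q+g\{1+q(1-x)\}(1-qx)\big].$$

For $\beta>2$ and small $\rho$, this is convex in $\theta$ for every $x$. The extra cost is thus present even when the convexity requirement is correct.

## 5. Discussion

A confidence distribution is often viewed as a way of displaying a family of tests [15]. With a black-box simulator, the two have different costs. For a scalar parameter, the cost of a distribution function is the square of a budget that suffices for unrestricted sets. No choice of proposal avoids this, although a data-dependent proposal can attain the optimum with no penalty for reusing the data.

The results have several limits. Coverage is averaged over the simulation as well as the data. The algorithms use known values of $\beta$ and $L$, and their constants have not been optimized. The lower bounds do not apply when random seeds can be held fixed across parameter values. Nuisance parameters are covered only by projecting joint regions, which is conservative.

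Algorithm 2 serves to show that the exponents are sharp, and we do not recommend it for practice. With the small probability $\varepsilon$, it reports regions that need not resemble the exact ones. We leave open the cost when every run must stay near the exact regions, as well as the two logarithmic gaps.

## Appendix A. Theorem 1

*Step 1: perturbations.* Choose a smooth $\psi$, compactly supported in $(0,1)^p$, with

$$|\psi|\le1,\qquad \int\psi=0,\qquad \int_{\mathcal P_0}(1-\psi^2)\le\lambda/4.$$

Divide $\mathcal P_0$ into cubes $Q_j$ of side $h$, and let $\psi_j$ be the rescaled copy of $\psi$ on $Q_j$. For a vector $a$ of independent fair signs, put

$$g_a=\eta\sum_ja_j\psi_j,\qquad\eta=c_1h^\beta.$$

Take $c_1$ so small that $\|g_a\|_\beta\le\rho$ and $\eta\le\lambda/4$. Since $\lambda\le1$, we have $\eta\le1/4$.

Let $\phi_a(\theta,x)$ be the probability that $\theta\in\Gamma$ when the input is $x$ and the simulator is $P^{g_a}$. The coverage at $\theta$ equals

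$$\int\phi_af\,d\mu+g_a(\theta)A_a(\theta),\qquad A_a(\theta)=\int\phi_awf\,d\mu .$$

Here $|A_a|\le1$, and Condition 2(ii) gives $\int A_a\,d\theta\ge\lambda-\eta\ge3\lambda/4$. Hence $\int\sum_j\psi_j^2A_a\,d\theta\ge\lambda/2$.

Multiply the coverage minus $\gamma$ by $g_a/\eta$, integrate over $\theta$, and average over $a$. Condition 2(i) gives

$$\delta\ge\frac{\eta\lambda}{2}-\int\big|E\{a^\top v_x(\Gamma)\}\big|\,\mu(dx),\qquad v_{x,j}(\Gamma)=\int_\Gamma\psi_j(\theta)f(x\mid\theta)\,d\theta.\tag{4}$$

The expectation is over $a$ and the run, with $x$ fixed. We now fix $x$, write $v=v_x$ and $\Lambda=\Lambda(x)$, and show that

$$|E\{a^\top v(\Gamma)\}|\le C\Lambda\eta N^{1/2}J(h).\tag{5}$$

If $\delta<\eta\lambda/4$, then (4) and (5) give the theorem.

*Step 2: a martingale.* Let $\tau$ be the number of simulations. Let $M(t)$ be the conditional mean of $a$ given the algorithm's auxiliary randomness and its first $t\wedge\tau$ simulations. The likelihood factors over the cubes, so

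$$M_j(t)=\tanh\sum_{i\le t\wedge\tau}{\rm artanh}\{\eta\psi_j(\theta_i)w(\theta_i,X_i)\}.$$

Thus $M(t)$ is a martingale starting at zero, and each simulation changes at most one coordinate, by at most $2\eta$. Write $M=M(\tau)$. Conditioning on the run, and using orthogonality of the increments, we obtain

$$E\{a^\top v(\Gamma)\}=E\{M^\top v(\Gamma)\},\qquad E\|M\|_2^2\le4\eta^2N.\tag{6}$$

Let $V$ be a fixed finite set of vectors with sup norms at most $b$. For $v\in V$ and $s>0$, Hoeffding's lemma shows that

$$\exp\{\pm s\,v^\top M(t)-2s^2\eta^2b^2(t\wedge\tau)\}$$

is a supermartingale. Sum over $v$ and the two signs, and apply Fatou's lemma and Jensen's inequality. This gives

$$sE\max_{v\in V}|v^\top M|\le\log(2\,\#V)+2s^2\eta^2b^2N.$$

Optimizing over $s$ yields

$$E\max_{v\in V}|v^\top M|\le C\eta b\{N\log(2\,\#V)\}^{1/2}.\tag{7}$$

*Step 3: the case $p=1$.* An interval cuts at most two cells, and on these $|v_j|\le\Lambda h$. On every other cell $|v_j|\le\Lambda h^2$, because $\int\psi_j=0$. Hence $\|v(\Gamma)\|_2^2\le3\Lambda^2h^2$. Now (5) follows from (6) and the Cauchy–Schwarz inequality.

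*Step 4: the case $p\ge2$.* Suppose convex sets $\Gamma,\Gamma'$ are within Hausdorff distance $u$, and let $Q$ be a cube of side $s$. Then

$$|(\Gamma\triangle\Gamma')\cap Q|\le4ps^{p-1}u.$$

Indeed, let $\Gamma^t$ be the closed $t$-neighborhood of $\Gamma$. The part of $\partial\Gamma^t$ inside $Q$ lies on the boundary of the convex set $\Gamma^t\cap Q$. Its area is therefore at most that of $\partial Q$, which is $2ps^{p-1}$. Integrate over $0<t<u$, use $\Gamma'\subset\Gamma^u$, and then exchange the two sets.

Applying this bound to each $Q_j$ and to $\mathcal P_0$ shows that $v(\Gamma)-v(\Gamma')$ has sup norm at most $C\Lambda h^{p-1}u$ and $\ell_1$ norm at most $C\Lambda u$. Consequently,

$$\|v(\Gamma)-v(\Gamma')\|_2\le C\Lambda h^{(p-1)/2}u.\tag{8}$$

Fix $u_0\le h$, put $s_k=2^{-k}h$, and choose $k_1$ with $u_0/2<s_{k_1}\le u_0$. Let $\Gamma_k$ be a nearest point to $\Gamma$ in a minimal $s_k$-net of $\mathcal K$. Write

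$$v(\Gamma)=v(\Gamma_0)+\sum_{k=1}^{k_1}\{v(\Gamma_k)-v(\Gamma_{k-1})\}+\{v(\Gamma)-v(\Gamma_{k_1})\}.$$

The term with index $k$, including $k=0$, lies in a fixed set of at most $e^{2\mathcal E(s_k)}$ vectors, each of sup norm at most $C\Lambda h^{p-1}s_k$. Apply (7) to these terms, and apply (6) and (8) to the last term. We get

$$E|M^\top v(\Gamma)|\le C\Lambda\eta N^{1/2}\Big\{h^{p-1}\sum_{k=0}^{k_1}s_k\mathcal E(s_k)^{1/2}+u_0h^{(p-1)/2}\Big\}.$$

Since $\mathcal E$ is nonincreasing, the sum is at most $2\int_{u_0/4}^h\mathcal E^{1/2}$. This proves (5). ∎

## Appendix B. Corollary 1

Replacing a convex set by its closure does not change the integrals in Condition 2. Take the smallest $h$ for which $1/h$ is an integer and $c_0h^\beta>\delta$. Then $h\asymp\delta^{1/\beta}$, and (a) is immediate.

For (b), Bronshtein's theorem [1] states that the closed convex subsets of a cube satisfy $\mathcal E(u)\le Cu^{-(p-1)/2}$ for $p\ge2$. If $p\le4$, letting $u_0\to0$ gives

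$$J(h)\le Ch^{p-1}h^{1-(p-1)/4}=Ch^{(3p+1)/4}.$$

If $p\ge5$, take $u_0=h^2$. This gives $J(h)\le Ch^{(p+3)/2}$ for $p\ge6$, and $J(h)\le Ch^4\log(1/h)$ for $p=5$.

For (c), divide $\mathcal P_0$ into $O(u^{-p})$ closed cubes of diameter at most $u$. Two nonempty sets that meet the same cubes are within distance $u$. By the Tarski–Seidenberg theorem, whether $\{q\le0\}$ meets a given cube is determined by the signs of boundedly many polynomials, of bounded degree, in the coefficients of $q$.

For fixed degree and number of variables, the number of sign patterns is polynomial in the number of polynomials [20]. Hence $\mathcal E(u)\le C\log(2/u)$, and $J(h)\le Ch^p\log^{1/2}(2/h)$. ∎

## Appendix C. Lemma 1

We use the following result of Huber [10]. Given $A>1$, $d\in(0,1)$, and independent coins with unknown success probability $q\le(1-d)/A$, a coin with success probability $Aq$ can be generated from at most $9.5A/d$ of them on average. For $A\le1$, thinning suffices.

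This also gives affine maps. Suppose $q\in[q_1,q_2]$, $0<q_0<q_1$ and $A(q_2-q_0)<1$. Taking complements before and after one application produces success probability

$$1-\frac{1-q}{1-q_0}=\frac{q-q_0}{1-q_0}.$$

A second application produces $A(q-q_0)$. The mean cost is bounded uniformly in $q$. In particular, signs with mean $z\in[-1/8,1/8]$ yield a sign with mean $4z$ at bounded mean cost, by the map $q\mapsto4(q-3/8)$.

First let $k$ be a positive integer with $k|y|\le1/8$. Add up the input signs until the sum reaches $\pm k$. By the gambler's ruin formula, the final sign has mean

$$z=\tanh(k\,{\rm artanh}\,y),\qquad |z|\le k|y|.$$

The mean duration is $kz/y\le k^2$, and it equals $k^2$ if $y=0$. Inverting the formula,

$$ky=k\tanh(k^{-1}{\rm artanh}\,z)=\sum_{j\ge1}d_jz^j.$$

On the complex disc $|z|\le1/2$, this function is analytic and bounded by $\tan\{{\rm artanh}(1/2)\}<1$, uniformly in $k$. Cauchy's inequality gives $|d_j|\le2^j$.

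Select $j\ge1$ with probability $|d_j|4^{-j}\le2^{-j}$, and return ${\rm sign}(d_j)$ times a product of $j$ independent signs with mean $4z$. With the remaining probability, return a fair sign. The result has mean $ky$. By Wald's identity, its mean cost is at most $Ck^2$.

For real $k\ge1$ with $k|y|\le1/16$, use $\lceil k\rceil$, keep the result with probability $k/\lceil k\rceil$, and otherwise return a fair sign. For $k<1$, thin a single input in the same way. This proves (a). Part (b) follows by applying the affine map $q\mapsto2(q-1/2)$ on $[(1+b)/2,\ 17/32]$. ∎

## Appendix D. Theorem 2

Fix $x$ and put $F(v)=H\{\vartheta(\sinh v);x\}$. All bounds below are uniform under Condition 3.

*Smoothing error.* We have

$$F'(v)=F(v)\{1-F(v)\}\,\ell'(\sinh v)\cosh v,\qquad \min(F,1-F)\le e^{L-|\sinh v|/L}.\tag{9}$$

Every derivative of the logistic function contains the factor $F(1-F)$. By the chain rule, the $(\beta-1)$-Hölder norm of $F'$ on $[v,v+1]$ is at most $Ce^{C|v|}$ times the supremum of $F(1-F)$ on that interval. This is bounded in $v$ by (9), so $\|F\|_\beta\le C$.

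Put $F_h(v)=\int K(u)F(v+hu)\,du$. Taylor's theorem gives $\|F_h-F\|_\infty\le Ch^\beta$.

*Validity of Step 3.* Integration by parts and $\int K'=0$ show that a trial at $v$ has mean

$$EY=hF_h'(v)/B.$$

Write $W=h^{-1/2}$. For $|\sinh v|\le W$ and $|v'-v|\le h$, we have $|\sinh v'-\sinh v|\le Ch^{1/2}$. Hence each of $F$, $1-F$, $\ell'\circ\sinh$ and $\cosh$ changes by a factor $1+o(1)$ between $v$ and $v'$, uniformly as $h\to0$. By (9), so does $F'$.

It follows that $F_h'(v)=F'(v)\{1+o(1)\}$ and

$$q(v):={\rm pr}^*(Y\ne0)=2F(v)\{1-F(v)\}\{1+o(1)\}.$$

Since $y(v)=EY/q(v)$, for small $h$ we have

$$k(v)y(v)=\frac{\ell'(\sinh v)}{32L}\{1+o(1)\}\in\Big[\frac1{64L^2},\frac1{16}\Big].$$

Thus Lemma 1(b) applies.

*Law of the output.* The proposed $v$ has density $\cosh v/(2W)$ on $|\sinh v|\le W$. It is accepted with probability

$$q(v)k(v)y(v)=\frac{F_h'(v)}{16L\cosh v}.$$

The accepted value therefore has density proportional to $F_h'$ on this interval. By (9), $F$ has mass at most $2e^{L-W/L}$ outside it. The distribution function of the accepted $v$ is consequently within $Ch^\beta$ of $F$, as claimed.

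*Cost.* Step 3 is reached with probability $q(v)$, and each nonzero result takes $1/q(v)$ trials on average. These factors cancel. A proposal at $v$ thus costs at most $C\{1+k(v)^2\}$ simulations on average. Averaging over $v$ gives at most

$$C+\frac{C}{Wh^2}\int_{\mathbb R}\frac{dv}{\cosh v}.$$

The overall acceptance probability is $\{1+o(1)\}/(32LW)$. Wald's identity bounds the total mean cost by $C(W+h^{-2})\le Ch^{-2}$.

*Coverage.* Given $x$, the rank $R(\theta)$ is binomial, with success probability within $d=Ch^\beta$ of $H(\theta;x)$. Extend $G_l$ by constants outside $[0,1]$. Since $G_l$ is nonincreasing and $H(\theta;X)$ is uniform,

$$\int_0^1G_l(u+d)\,du\le{\rm pr}_\theta\{R(\theta)\le l\}\le\int_0^1G_l(u-d)\,du.$$

Both bounds are within $d$ of $(l+1)/(m+1)$. The distribution function of $\hat H(\theta)$ is linear between multiples of $1/(m+1)$, so the same error bound holds at every level. The last assertion follows from the binomial variance. ∎

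## Appendix E. Lemma 2

*Inverting one piece.* Suppose $A$ has positive volume and lies in $z+\mathsf L\mathbb B$, where $\mathbb B$ is the closed unit ball and $\mathsf L$ is invertible. We claim that there is an integrable function $d_A$ with

$$\|d_A\|_1\le C/|A|,\qquad \hat d_A(\omega)\,\hat1_A(\omega)=1\quad\text{for }\|\mathsf L^\top\omega\|\le1/4,\tag{10}$$

where $C$ depends only on $p$.

Let $\varphi$ be the Fourier transform of the uniform distribution on $\mathsf L^{-1}(A-z)$. All its partial derivatives are bounded by one, and $|\varphi(\omega)-1|\le\|\omega\|$. Hence $\hat\zeta(4\omega)/\varphi(\omega)$ is supported in $\|\omega\|\le1/2$ and has derivatives of each order bounded independently of $A$. Its inverse transform therefore has bounded $L^1$ norm.

That norm is unchanged by a linear change of frequency variable or by modulation. We may thus take

$$\hat d_A(\omega)=\frac{e^{iz^\top\omega}\,\hat\zeta(4\mathsf L^\top\omega)}{|A|\,\varphi(\mathsf L^\top\omega)}.$$

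*Balls.* The transform $\hat D_j$ is supported in $\|\omega\|\le2^{j+1}$. Let the pieces be $n_j$ disjoint closed balls of radius $2^{-j}/8$ in $\mathbb B$, and let $B_j$ be their union. Put $k_{ji}=d_{A_{ji}}/n_j$. Then (10) gives (ii), with $\|k_{ji}\|_1\le C2^{jp}/n_j$. The choices $n_j=1$ and $n_j\asymp2^{jp}$ give the first and last designs, and (i) is clear for both.

*Caps.* For $r\le1/12$, choose a maximal $3r$-separated set of unit vectors $u_1,\ldots,u_n$. Then $n\asymp r^{-(p-1)}$. Put $B_j=\mathbb B$ and

$$A_i=\{z\in\mathbb B:u_i^\top z>1-r^2/2\}.$$

Every point of $A_i$ is within $r$ of $u_i$, so the caps are disjoint. Removing any of them leaves an intersection of $\mathbb B$ with closed half-spaces, which proves (i).

We have $|A_i|\asymp r^{p+1}$ and $A_i\subset u_i+\mathsf L_i\mathbb B$, where $\mathsf L_i$ multiplies by $r^2$ along $u_i$ and by $2r$ in the orthogonal directions.

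*Narrow caps.* Take $r=2^{-j}/16$. Then $\|\mathsf L_i^\top\omega\|\le1/4$ on the support of $\hat D_j$, so $k_{ji}=d_{A_i}/n$ satisfies (ii). Also $n\le C2^{j(p-1)}$ and $\|k_{ji}\|_1\le Cr^{-2}\le C2^{2j}$.

*Wide caps.* For $j=0$, use the narrow caps. For $j\ge1$, take $r=2^{-j/2}/12$. Each cap now handles only the frequencies nearly parallel to its normal.

Let $\chi_0\ge0$ be smooth, equal to $1$ on $[0,3]$ and $0$ beyond $4$. Let $\chi_1$ be smooth, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$. Define

$$\hat s_i(\omega)=\chi_1(2^{-j}\|\omega\|)\,\frac{\chi_0\big(r^{-1}\big\|\omega/\|\omega\|-u_i\big\|\big)}{\sum_{i'}\chi_0\big(r^{-1}\big\|\omega/\|\omega\|-u_{i'}\big\|\big)}.$$

The denominator is at least one and has boundedly many nonzero terms. We have $\sum_i\hat s_i=1$ on the annulus $2^{j-1}\le\|\omega\|\le2^{j+1}$, which supports $\hat D_j$.

Split $\omega=(\omega_1,\omega_\perp)$ along and orthogonal to $u_i$. On the support of $\hat s_i$ we have $\|\omega_\perp\|\le4r\|\omega\|$, so

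$$\|\mathsf L_i^\top\omega\|\le9r^2\|\omega\|\le1/4.$$

By (10), the functions $d_{A_i}*s_i$ satisfy (ii). So do their real parts, which we take as $k_{ji}$.

To bound $\|s_i\|_1$, put $\omega'=\mathsf L_i^\top\omega$. On the support, $\omega'$ is bounded and $\omega_1'\asymp1$. The angular factor is a function, with uniformly bounded derivatives, of

$$\frac{\omega_\perp}{r\omega_1}=\frac{\omega'_\perp}{2\omega_1'}.$$

The radial factor is $\chi_1\{144(\omega_1'^2+r^2\|\omega_\perp'\|^2/4)^{1/2}\}$. Hence, as a function of $\omega'$, $\hat s_i$ has bounded support and uniformly bounded derivatives of each order. Therefore $\|s_i\|_1\le C$.

It follows that $\|k_{ji}\|_1\le Cr^{-(p+1)}\le C2^{j(p+1)/2}$, while $n\le C2^{j(p-1)/2}$. ∎

## Appendix F. Theorem 3

*Probabilities and shape.* We have $b_j\in[0,1]$ and $\sum_j\pi_j\le\varepsilon/(m+1)$. The branch probabilities are therefore nonnegative, and they sum to one.

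In Branch 1, $\{R\le l\}=\{\tilde H\le U_{(l+1)}\}$ for $l<m$. In the other branches, each sublevel set is empty, equal to $\mathcal P_0$, or of the form in Lemma 2(i). All of these sets belong to $\mathcal K$.

*The pilot.* The class $\mathcal H$ is uniformly Lipschitz, so it has a finite $\varepsilon_0$-net in sup norm. Estimate $H(\cdot\,;x)$ on a fixed grid of mesh $\varepsilon_0/L$ in $\mathcal P_1$. By Hoeffding's inequality, $O\{\log(2/h)\}$ simulations make all grid errors at most $\varepsilon_0$, except with probability $h^\beta$.

Let $\tilde H$ be the member of the net with the smallest maximum discrepancy on the grid. If the pilot succeeds, then $\|\tilde H-H\|_\infty\le C\varepsilon_0$. Since each $G_l$ is a polynomial,

$$\|e_l\|_\infty\le C\varepsilon_0,\qquad\|e_l\|_\beta\le C,$$

with $C$ independent of $\varepsilon_0$. The kernel $\zeta$ decays rapidly and all its moments of positive order vanish. Taylor's theorem gives

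$$\|D_j*e_l\|_\infty\le C\min(\varepsilon_0,2^{-j\beta}),\qquad\|\zeta_{j_1}*e_l-e_l\|_\infty\le Ch^\beta.\tag{11}$$

By Lemma 2(iii),

$$|\alpha_{lji}|\le C(1+j)^22^{j\nu_2}\min(\varepsilon_0,2^{-j\beta}).$$

Since $\beta>\nu_2$, we can fix $\varepsilon_0$ so that this is at most $1/16$ for all $j$.

*Generating the signs.* Put $k=k_{ji}*D_j$. If $k=0$, use a fair sign. Otherwise, draw $u$ with density $|k|/\|k\|_1$ and put $\theta'=z-u$.

If $\chi(\theta')>0$, simulate $m$ coins at $\theta'$ and let $I$ indicate that at most $l$ succeed. The variable

$${\rm sign}\{k(u)\}\,\chi(\theta')\,[I-G_l\{\tilde H(\theta')\}],$$

taken as zero when $\chi(\theta')=0$, lies in $[-1,1]$. Its mean is $(k*e_l)(z)/\|k\|_1$. Round it randomly to a sign with the same mean, and charge $m$ simulations for it in either case.

Lemma 1(a), with magnification $2\cdot3^p(1-\varepsilon)\|k\|_1/\pi_j$, now gives a sign with mean $\alpha_{lji}(z)$.

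*Cost.* Given a successful pilot, the remaining mean cost is at most

$$C\sum_{j=0}^{j_1}\pi_jn_j\big(1+2^{2j\nu_2}\pi_j^{-2}\big)\le C\sum_{j=0}^{j_1}2^{j\kappa}(1+j_1-j)^2\le Ch^{-\kappa}.$$

To control failed pilots, stop and return $R\equiv m$ once $h^{-\kappa-\beta}$ further simulations have been charged. Failed pilots then contribute $O(h^{-\kappa})$ to the mean cost. After a successful pilot, Markov's inequality shows that the cap is reached with probability at most $Ch^\beta$. It therefore suffices to prove (3) for a successful pilot and without the cap.

*Law of the rank.* Let $\theta\in\mathcal P_0$. Every $z$ with $\theta\in z+B_j$ lies in $\mathcal P_1$. In branch $(l,j)$, the probability that $R(\theta)=l$ is thus

$$3^{-p}\int\Big[1_{B_j}(\theta-z)-\sum_i1_{A_{ji}}(\theta-z)\frac{1-\alpha_{lji}(z)}2\Big]dz=b_j+\frac{1-\varepsilon}{\pi_j}(D_j*e_l)(\theta),$$

by Lemma 2(ii).

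If the convolution terms were absent, Branches 2 and 3 together would put mass $\varepsilon/(m+1)$ on every rank. The convolution term in branch $(l,j)$ moves mass only between ranks $l$ and $l+1$. Since $\sum_jD_j=\zeta_{j_1}$, we obtain

$${\rm pr}^*\{R(\theta)\le l\}=(1-\varepsilon)\big[G_l\{\tilde H(\theta)\}+(\zeta_{j_1}*e_l)(\theta)\big]+\varepsilon\frac{l+1}{m+1}.$$

Now (3) follows from (11) and $\chi(\theta)=1$.

Integrating (3) over $x\sim P_\theta$ and interpolating between levels gives the coverage bound. Also, by (3), the conditional distribution function of $\hat H(\theta)$ is within $Ch^\beta$ of that of a mixture. The mixture gives weight $1-\varepsilon$ to $\{{\rm Bin}(m,H)+U\}/(m+1)$ and weight $\varepsilon$ to a uniform variable. This proves the last assertion. ∎

## Appendix G. Theorem 4

For the upper bounds, fix $m$ and $\varepsilon$ with $2m^{-1/2}+\varepsilon<\sigma/2$. Apply Theorem 2 or Theorem 3 with $h$ a sufficiently small multiple of $\delta^{1/\beta}$, rounded down to a power of two. In (b), use wide caps for $p\le4$ and narrow caps for $p\ge5$. In both cases $\nu_2\le5/2<\beta$.

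For the lower bounds, restrict to the neighborhood contained in $\mathcal M$ and put $\Gamma=\{\theta\in\mathcal P_0:\hat H(\theta)\le1/2\}$. Condition 2(i) holds with $\gamma=1/2$.

Whenever $1(\hat H\le1/2)\ne1(H^g\le1/2)$, we have $|1-2H^g|\le2|\hat H-H^g|$. Also $|H^g-H|\le\rho/4$ by (1). Since $H^g(\theta;X)$ is uniform under $P^g_\theta$,

$$E^g_\theta\{1(\theta\in\Gamma)(1-2H)\}\ge\int_0^{1/2}(1-2u)\,du-2\sigma-\frac\rho2=\frac14-2\sigma-\frac\rho2.$$

This is positive after reducing $\rho$ if necessary. Thus Condition 2(ii) holds, and Corollary 1 completes the proof. ∎
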